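# Free Gap Estimates without Randomness Alignment: Short Proofs for Sparse Vector, Noisy Max and the Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Wang, Xiao, Wang, Zhang and Kifer showed that Sparse Vector, Noisy Top-K and the Exponential Mechanism can publish the noisy gaps behind their selections at no extra privacy cost. We give a short direct proof of this result with the same constants, including the versions for monotonic queries, one-sided noise and hybrid algorithms. We use only one property of the noise: its density decays no faster than exponentially as its argument grows. A single lemma, which compares two query vectors through their coordinatewise maximum, then covers Noisy Top-K with Laplace or exponential noise as well as the Exponential Mechanism. It also closes a hole in the original argument for exponential noise.

**Keywords:** Differential Privacy · Noisy Max · Sparse Vector · Exponential Mechanism

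## 1 Introduction

Many differentially private algorithms begin by choosing a few items from a long list. Noisy Max and Noisy Top-K choose the queries with the largest noisy answers. The Sparse Vector Technique (SVT) chooses queries that exceed a noisy threshold. The Exponential Mechanism chooses an outcome of high utility. Traditionally, these mechanisms reveal only what was chosen.

The main result of Ding et al. [1] is that they can also reveal *by how much* the chosen items won, with no increase in the privacy budget. The result is stated there as one privacy theorem per mechanism.

For SVT and Noisy Top-K, the proofs use randomness alignment. They rest on a general change-of-variables theorem and a lemma with five hypotheses. Each algorithm then needs a map between noise vectors, a proof that the map qualifies, and a bound on its cost. Noisy Top-K needs a second, more intricate map for exponential noise. The Exponential Mechanism is treated by a separate calculation with two further lemmas.

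In this paper we write down the output densities and compare them factor by factor. Our contributions are as follows:

- We prove one inequality (Lemma 1) that gives the privacy of Noisy Top-K with Gap, for both Laplace and exponential noise, and of the Exponential Mechanism with Gap. Its proof has two steps: raise some queries, then lower some queries. This is the new part of our argument.
- We observe that the classical integral proof for SVT also covers Adaptive SVT with Gap, for Laplace, exponential and geometric noise at once.
- We deduce the privacy costs of both hybrid algorithms of [1], and the black-box description of the Exponential Mechanism's gap, without further estimates.

No result of [1] is used. We bypass its general alignment framework, which [1] presents as a secondary contribution, and we do not revisit its post-processing results.

Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 gives our condition on the noise. Sections 5–8 treat SVT, Noisy Top-K, the hybrids and the Exponential Mechanism. Section 9 concludes.

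## 2 Related Works

The free gap was discovered for SVT by Wang et al. [3]. It was extended to Noisy Top-K and adaptive SVT in [2], and to one-sided noise, hybrids and the Exponential Mechanism in [1]. Tong et al. [4] give a finite-precision implementation of Noisy Top-K with Gap. Our references to parts of [1] are to its December 2020 arXiv version.

Several of our ingredients come from analyses without gaps. Section 5 follows the proof of Lyu, Su and Li [5], with densities in place of tail probabilities. Durfee [6] and Liu et al. [7] study SVT under other noise distributions. Holding the noise of the losing queries fixed goes back to the proof for Noisy Max in [8], and it is also the idea behind the Laplace alignment of [1, 2].

The closest unified analysis is that of Shekelyan and Loukides [9], who handle Laplace, exponential and Gumbel noise together when only the selected set is released. They integrate against the density of the best losing value. Like McKenna and Sheldon [10], they use shift invariance and the fact that a selection probability is monotone in the scores. We borrow the integral and the shift invariance. The density of a gap is not monotone in the scores, however, and our two-step comparison replaces that property.

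## 3 Background and Notation

For adjacent databases $D\sim D'$, let $q$ and $q'$ be the vectors of query answers, and put
$$d=q'-q,\qquad \operatorname{osc}(d)=\max_i d_i-\min_i d_i .$$
Queries have *sensitivity 1* if $|d_i|\le1$ for all $i$ and all adjacent pairs. They are *monotonic* if, for every adjacent pair, either all $d_i\ge0$ or all $d_i\le0$. Counting queries are monotonic when adjacency means adding or removing a record. Sensitivity 1 gives $\operatorname{osc}(d)\le2$, and together with monotonicity it gives $\operatorname{osc}(d)\le1$.

### 3.1 Formal Privacy

**Definition 1 (Pure differential privacy [8]).** A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]$ for all $D\sim D'$ and all measurable $E$.

Our outputs consist of a discrete part, which says what was selected, and a vector of gaps. An output has *privacy cost at most $\rho$* if its density under $D$ is at most $e^\rho$ times its density under $D'$, for all $D\sim D'$. This is the ex-post notion of [11]. If every output has cost at most $\epsilon$, then integrating over gaps and summing over discrete parts gives $\epsilon$-differential privacy.

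## 4 One-Sided Shifts

**Definition 2 (Rate).** A density $f$ on $\mathbb R$, or a mass function $f$ on $\mathbb Z$, *has rate $c>0$* if $e^{cx}f(x)$ is nondecreasing.

All the noise distributions in [1] have this property, as Table 1 shows.

**Table 1.** Noise distributions

| Noise | $f(x)$ is proportional to | Rate | $e^{cx}f(x)$ is proportional to |
|---|---|---|---|
| $\mathrm{Lap}(1/c)$ | $e^{-c\lvert x\rvert}$ | $c$ | $\min(e^{2cx},1)$ |
| $\mathrm{Exp}(1/c)$ | $e^{-cx}\mathbf 1_{x\ge0}$ | $c$ | $\mathbf 1_{x\ge0}$ |
| $\mathrm{Geo}(1-e^{-c})$ | $e^{-cx}\mathbf 1_{x\ge0}$, $x\in\mathbb Z$ | $c$ | $\mathbf 1_{x\ge0}$ |
| Gumbel | $\exp(-x-e^{-x})$ | $1$ | $\exp(-e^{-x})$ |

Let $\eta$ have density $f$ of rate $c$, and write $F(x)=\Pr[\eta<x]$. Then
$$f(x)\le e^{ct}f(x+v)\quad\text{and}\quad F(x)\le F(x+v)\qquad\text{whenever }0\le v\le t. \tag{1}$$
For a mass function, $v$ must be an integer.

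In words, lowering a query by up to $t$ costs $ct$ if its noisy value is prescribed. It costs nothing if the noisy value only has to stay below some level. Every privacy bound below follows from (1).

## 5 Sparse Vector with Gap

The inputs are a stream of queries of sensitivity 1, an integer $k\ge1$, a threshold $T$, and public parameters $\theta\in(0,1)$ and $\sigma\ge0$. Put $\epsilon_0=\theta\epsilon$, $\epsilon_1=(1-\theta)\epsilon/k$ and $\epsilon_2=\epsilon_1/2$. Let $\lambda=2$, or $\lambda=1$ if the queries are monotonic. All noise variables are independent.

> **Algorithm 1: Adaptive SVT with Gap [1, §5].**
> Draw $\eta$ of rate $\epsilon_0$. Set $\widetilde T=T+\eta$ and $\mathtt{cost}=\epsilon_0$. For each query $q_i$:
> 1. Draw $\xi_i$ of rate $\epsilon_2/\lambda$. If $q_i+\xi_i-\widetilde T\ge2\sigma$, output this gap with tag $\epsilon_2$.
> 2. Otherwise, draw $\eta_i$ of rate $\epsilon_1/\lambda$. If $q_i+\eta_i-\widetilde T\ge0$, output this gap with tag $\epsilon_1$.
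> 3. If both tests fail, output $\bot$ with tag $0$.
> 4. Add the tag to $\mathtt{cost}$, and stop if $\mathtt{cost}>\epsilon-\epsilon_1$.

Public constants, such as the means, may be subtracted from the noise variables. If the queries are integer-valued, the noise may be taken integer-valued throughout. Omitting the first test gives SVT with Gap [3].

**Theorem 1.** *Algorithm 1 is $\epsilon$-differentially private, with or without its first test.*

*Proof.* Move $T$ and any subtracted constants to the right-hand side. Each test $a$ then reads $q_a+\xi_a-\eta\ge\tau_a$. Here $q_a$ is the tested answer, $\tau_a$ is public, and $\xi_a$ is fresh noise with density $f_a$ of rate $c_a$. A successful test reveals $g_a=q_a+\xi_a-\eta$, up to a public constant, and adds $\lambda c_a$ to $\mathtt{cost}$.

The tags determine the set $A$ of successful tests and the set $B$ of failed tests. Let $f_0$ be the density of $\eta$. Conditioning on $\eta=z$ gives the output density
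$$p_q(g)=\int f_0(z)\prod_{a\in A}f_a(z+g_a-q_a)\prod_{b\in B}F_b(z+\tau_b-q_b)\,dz \tag{2}$$
on the region where $g_a\ge\tau_a$ for all $a\in A$. For integer noise the integral is a sum.

Let $s=0$ if all $d_i\le0$, and let $s=1$ otherwise. Then $0\le s-d_i\le\lambda$ for every $i$. Substitute $z+s$ for $z$ in the integral for $p_{q'}(g)$. Compared with (2), the argument of $f_0$ grows by $s\le1$, and every other argument grows by some $s-d_i$. By (1),
$$p_q(g)\le\exp\Big(\epsilon_0+\lambda\sum_{a\in A}c_a\Big)\,p_{q'}(g). \tag{3}$$
The exponent is the final value of $\mathtt{cost}$. This is at most $\epsilon$, since $\mathtt{cost}\le\epsilon-\epsilon_1$ before each query and a query adds at most $\epsilon_1$.

For an infinite stream, this proves the inequality of Definition 1 for events determined by a finite prefix. The monotone class theorem extends it to all events. ∎

## 6 Noisy Top-K with Gap

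> **Algorithm 2: Noisy Top-K with Gap [1, §6].**
> Given $n>k$ queries of sensitivity 1, set $X_i=q_i+\eta_i$, where the $\eta_i$ are i.i.d. with a density $f$ on $\mathbb R$ of rate $c=\epsilon/(2k)$. Let $j_1,\dots,j_{k+1}$ index the $k+1$ largest values, in decreasing order. Output $(j_i,\;X_{j_i}-X_{j_{i+1}})$ for $i=1,\dots,k$.

The two choices of noise in [1] are $\mathrm{Lap}(2k/\epsilon)$ and $\mathrm{Exp}(2k/\epsilon)$. Ties have probability zero.

### 6.1 Privacy Analysis

**Output density.** Fix a tuple $(j_1,\dots,j_k)$, and renumber the queries so that it is $(1,\dots,k)$. Call these indices *winners* and the rest *losers*. Define the best losing value and the winners' margins by
$$M_q=\max_{l>k}(q_l+\eta_l),\qquad Y_i=q_i+\eta_i-M_q\quad(i\le k).$$
The algorithm selects $(1,\dots,k)$ exactly when $Y_1>\dots>Y_k>0$. The gaps are then $Y_1-Y_2,\dots,Y_{k-1}-Y_k,Y_k$, a fixed invertible linear function of $Y$. It therefore suffices to compare the densities of $Y$.

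Since $M_q$ is independent of the winners' noise, $Y$ has density
$$p_q(y)=\mathbb E\prod_{i\le k}f(M_q+y_i-q_i). \tag{4}$$
Equivalently, writing $h_q$ for the density of $M_q$,
$$p_q(y)=\int h_q(z)\prod_{i\le k}f(z+y_i-q_i)\,dz,\qquad h_q(z)=\sum_{l>k}f(z-q_l)\prod_{\substack{m>k\\ m\ne l}}F(z-q_m). \tag{5}$$

**Lemma 1.** *If $f$ has rate $c$, then for all $q,q'\in\mathbb R^n$ and $y\in\mathbb R^k$,*
$$p_q(y)\le e^{ck\operatorname{osc}(q'-q)}\,p_{q'}(y).$$

*Proof.* Adding a constant to all entries of $q'$ changes neither $p_{q'}$, by (4), nor $\operatorname{osc}(d)$. So we may assume that $\max_{i\le k}d_i=0$: no winner rises, and some winner stays put. Then $\alpha=-\min_i d_i$ and $\beta=\max_i d_i$ are nonnegative, and $\alpha+\beta=\operatorname{osc}(d)$. Let $r=\max(q,q')$, taken coordinatewise.

*Raising $q$ to $r$.* Only losers move, each upward by at most $\beta$. Hence $0\le M_r-M_q\le\beta$ for every value of the noise. Applying (1) to the $k$ factors in (4) gives
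$$p_q(y)\le e^{ck\beta}\,p_r(y).$$

*Lowering $r$ to $q'$.* Every query moves downward by at most $\alpha$. Each term of $h_r$ contains just one factor $f$, so (1) gives $h_r\le e^{c\alpha}h_{q'}$. One winner does not move, so at most $k-1$ of the winners' factors in (5) change, each at a cost of at most $e^{c\alpha}$. Hence
$$p_r(y)\le e^{ck\alpha}\,p_{q'}(y).$$

Combining the two inequalities proves the lemma. ∎

**Theorem 2.** *Algorithm 2 is $\epsilon$-differentially private. For monotonic queries, and in particular for counting queries, it is $\epsilon/2$-differentially private.*

*Proof.* By Lemma 1, every output has cost at most $(\epsilon/2)\operatorname{osc}(d)$. We have $\operatorname{osc}(d)\le2$, and $\operatorname{osc}(d)\le1$ for monotonic queries. ∎

### 6.2 Comparison with the Alignment Proofs

Nothing in this subsection is needed for the proofs.

**Laplace noise.** In this case one step suffices. Both $M_{q'}-M_q$ and $d_i$ lie between $\min_j d_j$ and $\max_j d_j$, so each argument in (4) moves by at most $\operatorname{osc}(d)$. The logarithm of the Laplace density is $c$-Lipschitz, and Lemma 1 follows. This is the Laplace alignment of [1, 2], with conditioning in place of the change-of-variables framework.

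**Exponential noise.** The one-step argument fails here, because an argument of $f$ can move left and leave the support. The alignment in [1, §6.2] compensates by also increasing one loser's noise. The increase depends on that same noise variable, and the resulting map need not be one-to-one.

For example, take $k=1$, $q=(0,0,0)$ and $q'=(1,0,1)$. Consider the event $\eta_1>\eta_2>\eta_3>\eta_2-1$, which has positive probability. In the notation of [1], we have $s=2$, $t=3$ and $\delta_*=\eta_3-\eta_2<0$, so the alignment is
$$(\eta_1,\eta_2,\eta_3)\longmapsto(\eta_1,\eta_2,\eta_2).$$
Neither the image nor the output $(1,\eta_1-\eta_2)$ depends on $\eta_3$. The local alignment is therefore not acyclic, and the alignment lemma of [1] does not apply to it. Theorem 2 shows that the guarantee claimed there is nevertheless correct.

## 7 SVT/Noisy Max Hybrids with Gap

Both hybrids of [1, §7] return at most $k$ of $n\ge k$ queries of sensitivity 1, and both cost less when they return fewer.

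**Prioritizing identity.** This hybrid appends the public threshold as query $q_0=T$ and runs Algorithm 2. If index $0$ is selected, it discards all pairs after that one.

**Corollary 1.** *An output of this hybrid with $t$ pairs has privacy cost at most $(t/k)\epsilon$.*

*Proof.* The hybrid produces this output exactly when Noisy Top-$t$ with Gap, run with the same noise, produces it. Since $d_0=0$, we still have $\operatorname{osc}(d)\le2$. Lemma 1 with $t$ in place of $k$ bounds the cost by $2ct=(t/k)\epsilon$. ∎

**Prioritizing estimates.** This hybrid adds continuous noise of rate $\epsilon_0$ to $T$ and of rate $\epsilon_1/2$ to each query, with $\epsilon_0,\epsilon_1$ as in Section 5. (In [1] the noise is centered exponential.) Among the $k$ largest noisy queries, it returns those that reach the noisy threshold. They are listed in decreasing order, each with its gap to that threshold.

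**Corollary 2.** *An output of this hybrid with $t$ pairs has privacy cost at most $\epsilon_0+t\epsilon_1=(\theta+(t/k)(1-\theta))\epsilon$.*

*Proof.* Up to ties, the output occurs exactly when the $t$ returned queries have the stated gaps and every other query has gap below $\tau$. Here $\tau=0$ if $t<k$, and $\tau$ is the last returned gap if $t=k$. The density thus has the form (2), with $|A|=t$ and with the $\tau_b$ determined by the output. So (3) holds with $\lambda=2$ and $c_a=\epsilon_1/2$. ∎

## 8 Exponential Mechanism with Gap

Let $\omega_1,\dots,\omega_n$ be the possible outcomes, with $n\ge2$. Let $\mu$ be a utility function satisfying $|\mu(D,\omega_i)-\mu(D',\omega_i)|\le\Delta_\mu$ for all $i$ and all $D\sim D'$. Put $q_i=\epsilon\mu(D,\omega_i)/(2\Delta_\mu)$. The Exponential Mechanism [12] selects $\omega_s$ with probability proportional to $e^{q_s}$.

> **Algorithm 3: Exponential Mechanism with Gap [1, §8].**
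> Set $X_i=q_i+\eta_i$ with i.i.d. standard Gumbel noise. Output $\omega_s$, where $s=\arg\max_iX_i$, together with the gap $X_s-\max_{i\ne s}X_i$.

**Theorem 3.** *Algorithm 3 is $\epsilon$-differentially private. It selects $\omega_s$ with probability proportional to $e^{q_s}$. Given $s$, the gap is a logistic variable with scale 1 and location*
$$m_s=q_s-\ln\sum_{i\ne s}e^{q_i},$$
*conditioned to be nonnegative.*

*Proof.* We have $|d_i|\le\epsilon/2$, so $\operatorname{osc}(d)\le\epsilon$. Privacy follows from Lemma 1 with $k=c=1$.

For the distribution we use the exponential race behind the Gumbel-Max trick [13]. Since $\Pr[e^{-X_i}>u]=\exp(-ue^{q_i})$ for $u>0$, the variables $e^{-X_i}$ are independent exponentials with rates $e^{q_i}$. For $\gamma\ge0$, outcome $\omega_s$ wins by more than $\gamma$ exactly when $e^{\gamma-X_s}<\min_{i\ne s}e^{-X_i}$. The two sides are independent exponentials with rates $e^{q_s-\gamma}$ and $\sum_{i\ne s}e^{q_i}$. Therefore
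$$\Pr[\omega_s\text{ wins by more than }\gamma]=\frac{e^{q_s-\gamma}}{e^{q_s-\gamma}+\sum_{i\ne s}e^{q_i}}=\frac1{1+e^{\gamma-m_s}}.$$
At $\gamma=0$ this is the stated selection probability. The right side is the upper tail of the stated logistic variable, so dividing by its value at $0$ gives the conditional law of the gap. ∎

**Black-box version.** One may therefore obtain $\omega_s$ from any sampler for the Exponential Mechanism, and then draw logistic variables with location $m_s$ until one is nonnegative. The output has the same law as that of Algorithm 3, and hence the same privacy.

## 9 Conclusions and Future Work

The free gap guarantees of [1] all follow from inequality (1), applied once for SVT and twice for Noisy Top-K. The argument works for any noise density of the right rate. For example, Noisy Top-K with suitably scaled Gumbel noise also releases all $k$ gaps for free. Lemma 1 concerns continuous noise, and it would be useful to have an equally short analysis for discrete noise, where ties occur.
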